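# Langevin Unlearning without the Heat Flow: A Short Proof of the Learning–Retraining Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Inane, Quirion, Dziugaite and Mitliagkas (2026) bounds the Rényi divergence between noisy gradient descent on a full dataset and on its retained part. For a fixed forget set, the bound decays quadratically in the amount of public data, up to a factor determined by log-Sobolev constants. The known proof follows the divergence along a heat flow while changing its order. We give a shorter proof in which the noise variance stays fixed. The cost of deleting data and the contraction due to noise both come from **one pointwise inequality for Gaussian averages**, which follows from the nonnegativity of relative entropy. The argument works for arbitrary log-Sobolev constants, for every order $\alpha\in(0,\infty)\setminus\{1\}$, and for both directions of the divergence. The printed theorem contains three slips, each of which makes it false. We give counterexamples and prove the corrected statement in full.

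## 1. Introduction

A certificate for machine unlearning compares a model with the one that would have been trained without the deleted records. In Langevin unlearning (Chien et al., 2024), the certificate starts from the divergence between the learning and retraining distributions, which fine-tuning then reduces. Inane et al. (2026) study datasets with a public part that is never deleted. Their Theorem 3.1 bounds the starting divergence in terms of $n_{\mathrm{forget}}^2/(n_{\mathrm{pub}}+n_{\mathrm{priv}})^2$. Their results on noise calibration and computational savings build on that bound.

The difficult step is to show that Gaussian noise contracts Rényi divergence under a log-Sobolev inequality. Both papers rely on a lemma of Ye and Shokri (2022) for this step. We replace that lemma, and the composition theorem used with it, by a direct calculation.

- We prove the learning–retraining bound (Theorem 3.1). The proof, in Appendix A, uses no outside result beyond calculus and $D_{\mathrm{KL}}\ge0$.
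  - **No flow.** We differentiate in the exponent of a Gaussian average. There is no Fokker–Planck equation and no integration by parts.
  - **One log-Sobolev inequality per step.** We use it at a single distribution, belonging to either of the two processes.
- We carry the same argument through the unlearning phase (Corollary 3.2).
- We show that the statement printed by Inane et al. needs three corrections (Section 4). The corrected constants agree with Chien et al. (2024, Theorem 3.3), and the dependence on the sample sizes is unchanged.

## 2. Related work

### 2.1 Langevin unlearning

The simplest proof we know of this bound is due to Ye and Shokri (2022, Lemmas 3.1 and 3.2), building on Vempala and Wibisono (2019) and Chourasia et al. (2021). Chien et al. and Inane et al. adapt it. It splits the noise of each update into two halves, a device that we keep because the statement refers to it.

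The first half is handled by Rényi composition (Mironov, 2017). The second half requires four further steps:

1. Differentiate the divergence along two simultaneous heat flows, using the Fokker–Planck equation.
2. Establish a log-Sobolev inequality at every intermediate time.
3. Convert it into a partial differential inequality in time and Rényi order.
4. Solve that inequality and track the resulting orders across iterations.

Lemma A.2 below replaces the treatment of both halves.

Shifted divergences (Feldman et al., 2018; Altschuler and Talwar, 2022) also avoid the heat flow. Their bounds depend on the Lipschitz constant of the update and the diameter of the domain. They do not give a statement for arbitrary log-Sobolev constants.

### 2.2 Functional inequalities

Our ingredients have classical origins. Definition 3.3 is a dual form of concentrated privacy (Bun and Steinke, 2016), based on the variational formula for Rényi divergence (Atar et al., 2015; Birrell et al., 2021).

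The pointwise inequality (5) is the Gaussian reverse log-Sobolev inequality (see Bakry et al., 2015), written in terms of the exponent. Lemma A.2(i) is the Gaussian case of Wang's Harnack inequality (Wang, 1997). Deriving it by varying the exponent is a known argument (Arnaudon et al., 2009), and Baudoin and Eldredge (2021) relate these inequalities to Rényi-type divergences.

The differentiation in Lemma A.2(ii) is that of Gross (1975), in the form that Bobkov, Gentil and Ledoux (2001) apply to Hamilton–Jacobi equations. Our contribution is to apply it to a Gaussian average of fixed variance, with **the exponent playing the role of time**. We have not seen the contraction step proved this way.

## 3. Asymmetric Langevin Unlearning at Fixed Noise Variance

### 3.1 Preliminaries

**Problem setting.** The dataset $D$ has $n=n_{\mathrm{pub}}+n_{\mathrm{priv}}$ records. Deleting $n_{\mathrm{forget}}<n$ private records leaves $D_{\mathrm{retain}}$. For a dataset $A$, let $\mathcal L_A$ be the average of the losses $\ell(\cdot,x)$ over $x\in A$.

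The parameter set $\Theta\subset\mathbb R^d$ is compact, convex and contained in a ball of radius $R$ about the origin. Its Euclidean projection is $\Pi$. Projected noisy gradient descent starts from a distribution $\pi_0$ on $\Theta$ and iterates

$$
\theta_{t+1}=\Pi\big[\theta_t-\eta\nabla\mathcal L_A(\theta_t)+\sqrt{2\eta\sigma^2}\,W_t\big],
$$

with independent standard Gaussian vectors $W_t$. This is Algorithm 1 of Inane et al.

**Notation.** Put $s=\eta\sigma^2$, $\gamma_x=\mathcal N(x,sI)$ and $\gamma=\gamma_0$. The image of $P$ under a map $G$ is $G_\sharp P$. For a bounded function $w$, the probability measure proportional to $e^wP$ is $P_w$. All functions are Borel.

**Definition 3.1 (Log-Sobolev inequality).** A distribution $Q$ satisfies a $C$-LSI if
$$
D_{\mathrm{KL}}(Q_w\|Q)\le \frac C2\int|\nabla w|^2\,dQ_w
$$
for every bounded $C^1$ function $w$ with bounded gradient.

**Definition 3.2 (Rényi divergence).** For $P\ll Q$ and $\alpha\in(0,\infty)\setminus\{1\}$,
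$$
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int\Big(\frac{dP}{dQ}\Big)^\alpha dQ .
$$

**Weight distributions.** Write $G_L=\mathrm{id}-\eta\nabla\mathcal L_D$ and $G_R=\mathrm{id}-\eta\nabla\mathcal L_{D_{\mathrm{retain}}}$.

- The *learning* and *retraining distributions* $\pi_L^t$ and $\pi_R^t$ start from $\pi_0$. For $S\in\{L,R\}$ they evolve by
$$
\pi_S^{t,1}=\big((G_S)_\sharp\pi_S^t\big)*\gamma,\qquad \pi_S^{t+1}=\Pi_\sharp\big(\pi_S^{t,1}*\gamma\big).
$$
- The *unlearning distribution* $\pi_U^k$ is obtained from $\pi_L^T$ by $k$ updates on $D_{\mathrm{retain}}$.

We compare distributions through their exponential means. For bounded $\phi$, set
$$
\Lambda_a^P(\phi)=\frac1a\log\int e^{a\phi}\,dP\quad(a\ne0),\qquad \Lambda_0^P(\phi)=\int\phi\,dP .
$$

**Definition 3.3 (Closeness).** We write $P\approx_\rho Q$ if, for all bounded $\phi$ and all real $a<b$,
$$
\Lambda_a^P(\phi)\le\Lambda_b^Q(\phi)+\frac{\rho}{b-a}.
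$$

### 3.2 Unlearning Performance

The following is Theorem 3.1 of Inane et al., with the corrections of Section 4, stated for both directions of the divergence.

**Theorem 3.1 (Public data narrows the gap between learning and retraining).** *Let each loss be $L$-smooth and $M$-Lipschitz, let $\pi_0$ satisfy a $C_0$-LSI, and let $T\ge1$. For each $0\le t<T$, let $C_{t,1}>0$ be any log-Sobolev constant of $\pi_L^{t,1}$ or of $\pi_R^{t,1}$. Define*
$$
\rho_T=\frac{2M^2\eta\, n_{\mathrm{forget}}^2}{(n_{\mathrm{pub}}+n_{\mathrm{priv}})^2\sigma^2}\sum_{t=0}^{T-1}\prod_{t'=t}^{T-1}\Big(1+\frac{\eta\sigma^2}{C_{t',1}}\Big)^{-1}.
$$
*Then for every $\alpha\in(0,\infty)\setminus\{1\}$,*
$$
\max\big\{D_\alpha(\pi_R^T\|\pi_L^T),\,D_\alpha(\pi_L^T\|\pi_R^T)\big\}\le\alpha\rho_T. \tag{1}
$$
*Such constants exist. With $\tau=R+\eta M$, they can be chosen to satisfy both*
$$
C_{t,1}\le(1+\eta L)^{2K}C_0+2\eta\sigma^2\sum_{j=0}^{K-1}(1+\eta L)^{2j}\quad\text{for every }K\ge t+1, \tag{2}
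$$
$$
C_{t,1}\le 6\,(4\tau^2+\eta\sigma^2)\,e^{4\tau^2/(\eta\sigma^2)}. \tag{3}
$$

*Proof sketch.* The function $u_r(x)=\Lambda_r^{\gamma_x}(\phi)$ satisfies $\partial_ru_r\ge\frac s2|\nabla u_r|^2$. Integrating along a segment shows that gradient steps differing by at most $\delta$ add $\delta^2/(2s)$ to the closeness parameter. Averaging against a distribution with a $C$-LSI shows that noise divides the parameter by $1+s/C$. Alternating these two facts gives (1). Appendix A contains the complete proof. The estimates (2) and (3) are known, and Appendix B proves them.

The contraction continues after the deletion request.

**Corollary 3.2 (Guarantee after unlearning).** *In the setting of Theorem 3.1, let $\pi_U^k$ satisfy a $C_{U,k}$-LSI for $0\le k<K$. Then $D_\alpha(\pi_R^{T+K}\|\pi_U^K)$ and $D_\alpha(\pi_U^K\|\pi_R^{T+K})$ are both at most*
$$
\alpha\rho_T\prod_{k=0}^{K-1}\Big(1+\frac{2\eta\sigma^2}{(1+\eta L)^2C_{U,k}}\Big)^{-1}.
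$$

*Proof sketch.* Both processes now use the same gradient map, so only the contraction remains. See Appendix A.3.

**Remark.** The corresponding factors in Theorem 3.2 of Inane et al. have exponent $-1/\alpha$. The exponent $-1$ is available here because the starting bound holds at all orders. For $\alpha>1$, the lemma of Ye and Shokri gives the same gain.

## 4. Sharpness: The Role of the Corrections

The statement printed by Inane et al. differs from Theorem 3.1 in three places.

| | Printed | Corrected |
|---|---|---|
| Step size in the prefactor | $\eta^2$ | $\eta$ |
| First index of the sum | $t=1$ | $t=0$ |
| Exponent in (3) | $4\tau/(\eta\sigma^2)$ | $4\tau^2/(\eta\sigma^2)$ |

The extra $\eta$ arises when their proof divides the squared sensitivity by $2\sigma^2$, although the half-step noise has variance $\eta\sigma^2$. Their own appendix starts the sum at zero and uses $\tau^2$. Their statement also leaves $K$ in (2) unspecified.

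**Proposition 4.1 (Each correction is necessary).** *Theorem 3.1 becomes false if any one corrected entry is replaced by the printed entry. It is also false with all three printed entries. The numerical constant in $\rho_T$ cannot be reduced.*

*Proof sketch.* A linear loss on a long interval gives nearly Gaussian iterates and attains (1) in the limit for $T=1$. An initialization concentrated near the two endpoints rules out the printed exponent. See Appendix C.

## 5. Future Work

The contraction step uses the Gaussian kernel only through the pointwise inequality (5). It therefore suggests studying other noise mechanisms that satisfy a reverse log-Sobolev inequality. Our proof does not improve the exponential dependence in (3), which remains an obstacle to useful nonconvex certificates.

## 6. Conclusion

The corrected learning–retraining bound follows from one inequality for Gaussian exponential means. Used along a segment, it measures the cost of deleting data. Combined with a log-Sobolev inequality, it measures how much of that cost the noise removes.

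## Appendix A. Divergence bounds

### A.1 Two lemmas

The mean $\Lambda_a^P(\phi)$ is monotone in $\phi$, commutes with adding constants, and is continuous in $a$. For $a\ne0$, direct differentiation gives
$$
\partial_a\Lambda_a^P(\phi)=\frac{D_{\mathrm{KL}}(P_{a\phi}\|P)}{a^2}\ge0. \tag{4}
$$
In particular, $P\approx_0P$. Closeness is preserved when the same map $G$ is applied to both distributions, as one sees by testing with $\phi\circ G$. It is symmetric, as one sees by replacing $(\phi,a,b)$ with $(-\phi,-b,-a)$.

**Lemma A.1 (From closeness to Rényi divergence).** *If $P\approx_\rho Q$ and $P,Q$ have the same null sets, then $D_\alpha(P\|Q)\le\alpha\rho$ for every $\alpha\in(0,\infty)\setminus\{1\}$.*

*Proof.* Let $f=dP/dQ$, and let $f_k$ be $f$ clipped to $[1/k,k]$. Taking $\phi=\log f_k$ and $(a,b)=(\alpha-1,\alpha)$ gives
$$
\frac{\log B_k}{\alpha-1}-\frac{\log A_k}{\alpha}\le\rho,\qquad A_k=\int f_k^\alpha\,dQ,\quad B_k=\int f_k^{\alpha-1}f\,dQ .
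$$
Let $A=\int f^\alpha dQ$. If $A=\infty$, then $\alpha>1$, $A_k\to\infty$ and $B_k\ge A_k-1$. The left side would then tend to infinity, so $A$ is finite. Both integrands are at most $1+f+f^\alpha$, hence $A_k,B_k\to A$. In the limit, $\log A/(\alpha(\alpha-1))\le\rho$. ∎

**Lemma A.2 (Varying the exponent).** *Let $\phi$ be bounded, let $u_r(x)=\Lambda_r^{\gamma_x}(\phi)$, and let $a<b$.*

*(i) For all $x,y\in\mathbb R^d$,*
$$
u_a(x)\le u_b(y)+\frac{|x-y|^2}{2s(b-a)}.
$$

*(ii) If $Q$ satisfies a $C$-LSI and $c=b+(b-a)s/C$, then*
$$
\Lambda_c^Q(u_a)\le\Lambda_b^Q(u_b).
$$

*Proof.* The function $\psi(r,x)=\log\int e^{r\phi}d\gamma_x$ is smooth. Each of its derivatives is bounded uniformly in $x$ for bounded $r$. The same holds for $u_r(x)=\int_0^1(\partial_r\psi)(tr,x)\,dt$, which justifies the differentiations below.

For $r\ne0$, let $\mu=(\gamma_x)_{r\phi}$ and let $m$ be its mean. Differentiating the Gaussian density gives $\nabla u_r(x)=(m-x)/(rs)$. By (4),
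$$
r^2\,\partial_ru_r(x)=D_{\mathrm{KL}}(\mu\|\gamma_x)=D_{\mathrm{KL}}(\mu\|\gamma_m)+\frac{|m-x|^2}{2s}\ge\frac{|m-x|^2}{2s}.
$$
Therefore, including $r=0$ by continuity,
$$
\boxed{\;\partial_ru_r\ge\frac s2\,|\nabla u_r|^2.\;} \tag{5}
$$

(i) Put $v=(y-x)/(b-a)$. By (5),
$$
\frac{d}{dr}\,u_r\big(x+(r-a)v\big)\ge\frac s2|\nabla u_r|^2+\langle v,\nabla u_r\rangle\ge-\frac{|v|^2}{2s}.
$$
Integrate over $r\in[a,b]$.

(ii) Put $q=q(r)=b+(b-r)s/C$, so that $q(a)=c$ and $q(b)=b$. Let $\nu=Q_{qu_r}$. The LSI gives $D_{\mathrm{KL}}(\nu\|Q)\le\frac C2q^2\int|\nabla u_r|^2d\nu$. Wherever $q\ne0$, the chain rule, (4) and (5) give
$$
\frac{d}{dr}\Lambda_{q(r)}^Q(u_r)=\int\partial_ru_r\,d\nu-\frac sC\,\frac{D_{\mathrm{KL}}(\nu\|Q)}{q^2}\ge\int\Big(\partial_ru_r-\frac s2|\nabla u_r|^2\Big)d\nu\ge0 .
$$
The function $r\mapsto\Lambda_{q(r)}^Q(u_r)$ is continuous, and $q$ vanishes at most once. So the function is nondecreasing on $[a,b]$. ∎

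### A.2 Proof of Theorem 3.1, inequality (1)

Put $\kappa=n_{\mathrm{forget}}/n$. Since $\mathcal L_D=(1-\kappa)\mathcal L_{D_{\mathrm{retain}}}+\kappa\mathcal L_{D_{\mathrm{forget}}}$, we have
$$
|G_R-G_L|=\eta\kappa\,\big|\nabla\mathcal L_{D_{\mathrm{forget}}}-\nabla\mathcal L_{D_{\mathrm{retain}}}\big|\le2\eta M\kappa=:\delta .
$$
Set $B=\delta^2/(2s)=2M^2\eta\kappa^2/\sigma^2$. Fix a bounded $\phi$ and $a<b$. By Fubini's theorem, $\Lambda_r^{P*\gamma}(\phi)=\Lambda_r^P(u_r)$ for every $P$ and $r$.

**The gradient step and the first half of the noise add $B$.** Suppose $\pi_R^t\approx_\rho\pi_L^t$. Closeness, followed by Lemma A.2(i), gives
$$
\Lambda_a^{\pi_R^t}(u_a\circ G_R)\le\Lambda_b^{\pi_L^t}(u_a\circ G_R)+\frac{\rho}{b-a}\le\Lambda_b^{\pi_L^t}(u_b\circ G_L)+\frac{\rho+B}{b-a}.
$$
This says that $\pi_R^{t,1}\approx_{\rho+B}\pi_L^{t,1}$.

**The second half of the noise contracts.** Suppose $P\approx_\rho Q$ and $Q$ satisfies a $C$-LSI. With $c$ as in Lemma A.2(ii), we have $c-a=(b-a)(1+s/C)$, and
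$$
\Lambda_a^P(u_a)\le\Lambda_c^Q(u_a)+\frac{\rho}{c-a}\le\Lambda_b^Q(u_b)+\frac{\rho\,(1+s/C)^{-1}}{b-a}.
$$
Thus
$$
P*\gamma\ \approx_{\rho/(1+s/C)}\ Q*\gamma. \tag{6}
$$
By symmetry, an LSI for $P$ serves equally well.

**Iteration.** Projection preserves closeness. Hence $\pi_R^t\approx_{\rho_t}\pi_L^t$, where
$$
\rho_0=0,\qquad\rho_{t+1}=(\rho_t+B)\Big(1+\frac{s}{C_{t,1}}\Big)^{-1}.
$$
Unrolling this recursion gives the stated $\rho_T$. Both $\pi_R^T$ and $\pi_L^T$ are images under $\Pi$ of measures with positive Lebesgue densities, so they have the same null sets. Lemma A.1 and symmetry give (1). ∎

### A.3 Proof of Corollary 3.2

We start from $\pi_R^T\approx_{\rho_T}\pi_U^0$. At step $k$, applying $G_R$ to both distributions preserves closeness. By Lemma B.1(i) below, $(G_R)_\sharp\pi_U^k$ satisfies a $(1+\eta L)^2C_{U,k}$-LSI. The proof of (6) holds for any variance, so we apply it with variance $2s$ and then project. Repeating this $K$ times and using Lemma A.1 proves the claim. ∎

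## Appendix B. Estimating the log-Sobolev constants

Nothing in this appendix is new, and Appendix A.2 does not use it. Part (iii) below follows the approach of Bardet et al. (2018) and Chen et al. (2021).

Write $\operatorname{Ent}_Q(g)=\int g\log g\,dQ-\int g\,dQ\,\log\int g\,dQ$. Definition 3.1 is equivalent to
$$
\operatorname{Ent}_Q(f^2)\le2C\int|\nabla f|^2dQ
$$
for bounded $C^1$ functions $f$ with bounded gradient. To pass between the two, take $f=e^{w/2}$, or take $w=\log(f^2+\epsilon)$ and let $\epsilon\to0$.

We use two classical results.

- **Gross (1975).** For $\mu$ with a positive $C^1$ density, $D_{\mathrm{KL}}(\mu\|\gamma_x)\le\frac s2\int|\nabla\log\frac{d\mu}{d\gamma_x}|^2d\mu$. Linearizing gives $\operatorname{Var}_{\gamma_x}f\le s\int|\nabla f|^2d\gamma_x$.
- **Rothaus (1985).** For any probability measure $Q$ and bounded $f$, $\operatorname{Ent}_Q(f^2)\le\operatorname{Ent}_Q\big((f-\int f\,dQ)^2\big)+2\operatorname{Var}_Qf$.

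**Lemma B.1.**

*(i) A $\lambda$-Lipschitz image of a distribution with a $C$-LSI satisfies a $\lambda^2C$-LSI.*

*(ii) If $Q$ satisfies a $C$-LSI, then $Q*\gamma$ satisfies a $(C+s)$-LSI.*

*(iii) If $\nu$ is supported in a ball of radius $\tau$, then $\nu*\gamma$ satisfies an LSI with constant $(2\tau^2+3s)e^{4\tau^2/s}$.*

*Proof.* (i) For a smooth map $G$, apply the LSI to $f\circ G$ and use the chain rule. For a Lipschitz map, mollify it and pass to the limit by dominated convergence. A map defined only on $\Theta$ is first extended by composing with $\Pi$.

(ii) Let $g(x)=(\int f^2d\gamma_x)^{1/2}$. Cauchy–Schwarz gives $|\nabla g(x)|^2\le\int|\nabla f|^2d\gamma_x$. Hence
$$
\operatorname{Ent}_{Q*\gamma}(f^2)=\int\operatorname{Ent}_{\gamma_x}(f^2)\,dQ(x)+\operatorname{Ent}_Q(g^2)\le2(s+C)\int|\nabla f|^2d(Q*\gamma).
$$

(iii) Put $Q=\nu*\gamma$, $z=4\tau^2/s$ and $\mathcal E=\int|\nabla f|^2dQ$. For $x,y$ in the ball,
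$$
\int\Big(\frac{d\gamma_y}{d\gamma_x}-1\Big)^2d\gamma_x=e^{|x-y|^2/s}-1\le e^z-1 .
$$
By Cauchy–Schwarz, $(\int f\,d\gamma_x-\int f\,d\gamma_y)^2\le(e^z-1)\operatorname{Var}_{\gamma_x}f$. The law of total variance then gives
$$
\operatorname{Var}_Qf\le e^z\int\operatorname{Var}_{\gamma_x}f\,d\nu(x)\le se^z\mathcal E .
$$

Next suppose $f>0$ and $\int f^2dQ=1$. With $g$ as in (ii), let $\mu_x=f^2\gamma_x/g(x)^2$. The Gaussian LSI gives
$$
D_{\mathrm{KL}}(\mu_x\|\gamma_y)\le\frac s2\int\Big|\frac{2\nabla f}{f}+\frac{x-y}{s}\Big|^2d\mu_x\le4s\int\frac{|\nabla f|^2}{f^2}\,d\mu_x+z .
$$
Average against $g(x)^2d\nu(x)\,d\nu(y)$. The two mixtures are $f^2Q$ and $Q$, so joint convexity of relative entropy yields
$$
\operatorname{Ent}_Q(f^2)\le4s\mathcal E+z\int f^2dQ .
$$
This extends to all $f$ by homogeneity and approximation with $\sqrt{f^2+\epsilon}$. Apply it to $f-\int f\,dQ$ and use Rothaus's inequality:
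$$
\operatorname{Ent}_Q(f^2)\le\big(4s+(z+2)se^z\big)\mathcal E\le2(2\tau^2+3s)e^z\mathcal E .\qquad∎
$$

*Proof of (2) and (3).* The maps $G_L$ and $G_R$ are $(1+\eta L)$-Lipschitz, and $\Pi$ is $1$-Lipschitz. By (i) and (ii), if $\pi_S^t$ has constant $C_t$, then both $\pi_S^{t,1}$ and $\pi_S^{t+1}$ have constant $C_{t+1}=(1+\eta L)^2C_t+2s$. Solving this increasing recursion gives (2).

The distribution $(G_S)_\sharp\pi_S^t$ is supported in a ball of radius $\tau=R+\eta M$, so (iii) gives (3). The smaller of the two constants satisfies both bounds. ∎

## Appendix C. Proof of Proposition 4.1

**The prefactor and the sum.** Take $d=1$, $\Theta=[-R,R]$, $\theta_0=0$ and $\ell(\theta,x)=x\theta$. A point mass satisfies an LSI with every positive constant. Let every retained record equal $M>0$ and every forgotten record equal $-M$, with $n_{\mathrm{forget}}\ge1$. The two gradient steps then differ by exactly $\delta$.

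As $R\to\infty$, the probability that a projection changes any of the first $T$ iterates tends to zero. So $\pi_R^T$ and $\pi_L^T$ converge in total variation to Gaussians of variance $2sT$ whose means differ by $T\delta$. Rényi divergence is lower semicontinuous under this convergence (van Erven and Harremoës, 2014). With $B=\delta^2/(2s)$ as before,
$$
\liminf_{R\to\infty}\frac{D_\alpha(\pi_R^T\|\pi_L^T)}{\alpha}\ge\frac{(T\delta)^2}{4sT}=\frac{BT}{2}.
$$

With $\eta^2$ in the prefactor, the claimed bound on $D_\alpha/\alpha$ is at most $\eta BT$, whichever index starts the sum. It therefore fails for every $T\ge1$ when $\eta<1/2$ and $R$ is large.

With the sum starting at $t=1$, the claimed bound is zero at $T=1$, whichever power of $\eta$ is used.

Finally, at $T=1$ we may take $C_{0,1}=s$, which gives $\rho_1=B/2$. The corrected bound is thus attained in the limit.

**The exponent.** Take the zero loss, $s=1$ and $\Theta=[-R,R]$, and keep $\eta$ and $M$ fixed. Let $\pi_0=\Pi_\sharp\mathcal N(0,v)$, which satisfies a $v$-LSI. As $v\to\infty$, the distribution $\pi_L^{0,1}=\pi_R^{0,1}$ converges weakly to
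$$
Q=\tfrac12\mathcal N(-R,1)+\tfrac12\mathcal N(R,1).
$$
The printed bound does not depend on $v$. It would therefore give $Q$ a log-Sobolev constant of size $e^{O(R)}$.

Fix a smooth $f$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. As $R\to\infty$,
$$
\operatorname{Ent}_Q(f^2)\to\tfrac12\log2,\qquad\int|f'|^2dQ=O\big(e^{-(R-1)^2/2}\big).
$$
Every log-Sobolev constant of $Q$ is thus at least a positive multiple of $e^{(R-1)^2/2}$, a contradiction. ∎
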